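# Common causes of bounded order can be made sparse

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causality theory; Bayesian networks; Hidden variables; Information flows; Common cause principle; Transport distance

**Abstract.** We consider $n$ observed nodes, each with $q$ states, in a Bayesian network whose hidden part may be arbitrarily large. Suppose that no node is an ancestor of more than $c$ observed nodes. We prove that, up to changing an expected fraction $\varepsilon$ of the coordinates, the observed distribution can be generated from independent fair bits in such a way that each bit affects at most $c$ observed nodes and each observed node depends on at most $d$ bits. The number $d$ depends on $c$, $q$ and $\varepsilon$, but not on $n$ or on the network.

For arbitrary networks, this yields a lower bound on the information flow from common causes of more than $c$ observed nodes. Up to a factor $4/\varepsilon$ and an additive $8/\varepsilon$, the bound is attained by a network that reproduces the observed distribution within $\varepsilon$. We also show that, for fixed $c\ge2$, $q\ge 2$ and small $\varepsilon$, distributions without such common causes can be estimated in the same sense from $O(\log n)$ samples, and that this rate is optimal.

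## 1. Introduction

### 1.1. The problem of unobserved causes

Reichenbach's principle [21] traces stochastic dependence back to causal relations. Ay [3] made it quantitative by showing that the multi-information of the observed nodes bounds certain causal information flows from below, in every Bayesian network containing these nodes. His argument sorts the nodes of the unknown network by the set of observed nodes that they can reach. We call the largest size of such a set the *order* of the network. Steudel and Ay [23] proved that the order exceeds $c$ whenever
$$\frac1c\sum_{i=1}^nH(Y_i)>H(Y_1,\dots,Y_n),$$
where $Y_1,\dots,Y_n$ are the observed variables.

Such criteria are sufficient but not necessary. To determine what observations can reveal about large common causes, one needs to know which distributions can be generated without them.

At first sight this class is enormous. A network of order $c$ may contain $\binom nc$ different common causes, and an observed node may be an arbitrary function of $\binom{n-1}{c-1}$ of them. Rosset, Gisin and Wolfe [22] bound the number of states needed for each cause, but their bound is exponential in $n$. The inflation hierarchy [19] eventually rejects every incompatible distribution, but it does not give a short description of the compatible ones. In probability theory these distributions are known as read-$c$ families, and their sums obey Chernoff bounds [15].

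The main result of this paper, Theorem 2, shows that nearly all of this complexity disappears once a small fraction of the observed values may be changed:

> *For observed variables with a bounded number of states, a network in which every cause has few effects can be approximated by one in which, in addition, every effect has few causes.*

The order does not increase, and the new causes are $O(n)$ fair bits. In the language of sampling complexity [24], read-$c$ families are close in transport distance to $\mathrm{NC}^0$ distributions with the same fan-out. The theorem leads to a quantitative common cause principle with an approximate converse (Theorem 3). It also shows that the observed distribution of a network of bounded order can be estimated from logarithmically many samples (Theorem 4).

The closest earlier results known to us are of three kinds.

1. Friedgut's junta theorem [14] and its versions for Lipschitz maps [1,7] approximate most output coordinates by functions of few inputs. They give our conclusion when the causes are already $O(n)$ fair bits. They require bounded total influence, which fails in our setting.
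2. For linear Gaussian models, spectral sparsification [5] reduces the number of causes to $O(n)$ by selecting and rescaling them. Rescaling has no counterpart for arbitrary mechanisms.
3. Austin [2] approximates distributions with small dual total correlation by mixtures of product distributions, in the distance used here. Product distributions are the case $c=1$. For $c\ge2$ the dual total correlation can grow linearly with $n$.

### 1.2. An example

Divide $n=2k$ binary observed nodes, $k\ge3$, into pairs $C_1,\dots,C_k$. For any two pairs introduce a hidden fair bit $U_{ab}=U_{ba}$, and let both nodes of $C_a$ display
$$Z_a:=\sum_{b\ne a}U_{ab}\pmod 2 .$$
This network has order 4 and $\binom k2$ hidden nodes. The variable $Z_a$ is independent of every proper subset of its parents, so no mechanism is close to a function of few causes.

Nevertheless, the distribution is simple. The vector $Z$ is uniform on the strings of even weight. Flipping one pair with probability $1/2$ makes $Z_1,\dots,Z_k$ independent and changes an expected fraction $1/n$ of the observed values. One cause for each pair then suffices.

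We obtain this simpler network by giving each pair its own independent copies of its causes. Giving each *node* its own copies would destroy the agreement within the pairs. Thus the task is to find groups of nodes that have to keep their common causes. We will find them by considering the information flow from the causes of a group to the whole observed system.

### 1.3. Organization of the paper

Section 2 fixes the setting. Section 3 shows that a group with bounded information flow can be detached from its common causes, except for those that reach a bounded set of other nodes. Section 4 contains the main theorem, and Section 5 applies it to information flows and to estimation. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. Bayesian networks and their order

A *Bayesian network* $\mathfrak B$ consists of a finite directed acyclic graph with node set $V$, a finite state set for each node, and kernels $k^v$ that define the joint distribution $\prod_vk^v(x_{\mathrm{pa}(v)};x_v)$; see [3,20]. We write $v\rightsquigarrow w$ if there is a directed path from $v$ to $w$, possibly of length zero.

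We observe distinct nodes $v_1,\dots,v_n$ with states in $[q]:=\{1,\dots,q\}$, $q\ge2$. Put $Y_i:=X_{v_i}$ and $Y:=(Y_1,\dots,Y_n)$. The law of $Y$ is the *observed distribution*. Following [3], let
$$\varphi(v):=\{i\in[n]:v\rightsquigarrow v_i\}.$$
The *order* of $\mathfrak B$ is $\max_v|\varphi(v)|$. For $c\ge1$, let $\mathcal M_c$ be the set of observed distributions of networks of order at most $c$. The number of hidden nodes, the sizes of their state sets, the in-degrees and the depth are unrestricted.

A *source model* consists of finitely many independent, finite-valued variables $U_s$, each with a *scope* $\sigma(s)\subseteq[n]$, together with functions
$$Y_i=f_i\big((U_s)_{s:\,i\in\sigma(s)}\big).$$
For $C\subseteq[n]$ we write $\mathrm{pa}(C):=\{s:\sigma(s)\cap C\neq\emptyset\}$. A distribution belongs to $\mathcal M_c$ if and only if it has a source model with scopes of size at most $c$ (Appendix A.1). We say that such a source model has order at most $c$.

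### 2.2. Information flows

Information is measured in bits, and we use its standard properties [10]. The causal information flow $\mathbb F$ of [4] is mutual information computed with interventional in place of observational conditioning.

We only need flows out of *ancestral* sets $A$, that is, sets containing the parents of all their elements. For these the two kinds of conditioning agree [3, Examples 2(2)], so
$$\mathbb F(X_A\to Y)=I(X_A:Y).\tag{1}$$
If $A$ contains observed nodes, $Y$ is understood here as a copy of the observed values, stored in additional childless nodes.

### 2.3. Distances

Let $p,p'$ be distributions on $[q]^n$. For $J\subseteq[n]$ define
$$T_J(p,p'):=\min\ \mathbb E\,|\{i\in J:Y_i\ne Y_i'\}|,$$
where the minimum is over all couplings of the $J$-marginals. Our distance is the normalized Hamming transport distance, also known as Ornstein's $\bar d$-distance:
$$W(p,p'):=\tfrac1n\,T_{[n]}(p,p').$$
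It is a jointly convex metric and is at most the total variation distance $\mathrm{TV}(p,p')$.

We also use a version with erasures. For $0<\delta<1$, let the random set $J$ contain each index independently with probability $1-\delta$, and put
$$D_\delta(p,p'):=\mathbb E_J\,T_J(p,p').$$
This quantity satisfies the triangle inequality. A coupling of the $J$-marginals extends to a coupling of $p$ and $p'$, which gives
$$W(p,p')\le\tfrac1nD_\delta(p,p')+\delta.\tag{2}$$

## 3. Splitting common causes

Consider a source model, a non-empty set $C\subseteq[n]$, and a set $S$ of sources whose scopes strictly contain $C$. To *split $S$ at $C$* means to introduce an independent copy $U_s'$ of each $U_s$, $s\in S$, and to let the nodes of $C$ use $U_s'$ in place of $U_s$. Thus $U'_s$ has scope $C$, and the scope of $U_s$ becomes $\sigma(s)\setminus C$.

Splitting changes neither the functions $f_i$ nor the variables outside $C$, and it does not increase the order. If $p$ and $p'$ are the observed distributions before and after splitting, then
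$$D_\delta(p,p')\le|C|.\tag{3}$$
We will split at a number of sets proportional to $n$, so a much better estimate is needed.

**Theorem 1.** *Let $K\ge0$ and $0<\delta,\tau<1$, and put*
$$\beta:=\frac{\tau\delta^c}{c\,q^c},\qquad b:=\frac{c^2}{\beta^2}\,2^{(K+1)/\beta^2}.$$
*In a source model of order at most $c$, let $C\subseteq[n]$ satisfy $1\le|C|\le c$ and*
$$\mathbb F(U_{\mathrm{pa}(C)}\to Y)\le K.$$
*Let $S_0$ be any set of sources whose scopes strictly contain $C$. Then there is a set $B\subseteq[n]\setminus C$ with $|B|\le b$ such that splitting*
$$S:=\{s\in S_0:\sigma(s)\cap B=\emptyset\}$$
*at $C$ changes the observed distribution by at most $\tau$ in $D_\delta$.*

The idea is as follows. Splitting is noticeable only if the other nodes can predict the part of $Y_C$ that depends on $S$. A source is invisible to them when the rest of its scope is erased. A prediction made in spite of random erasures is therefore also a prediction of a randomly reweighted version of the same function. For a suitable $B$, these versions are almost orthogonal to each other, and $K$ bits do not suffice to predict many almost orthogonal functions.

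**Example 1.** The erasures cannot be omitted. In Section 1.2 take $C=C_1$. The entropy of $Y$ is $k-1$, and its conditional entropy given $U_{\mathrm{pa}(C)}$ is $k-2$, so the flow is one bit. Splitting any non-empty set of sources at $C$ makes $Z_1,\dots,Z_k$ independent. This gives $T_{[n]}(p,p')=1$, however large $k$ is. On the other hand, the $J$-marginals agree whenever an entire pair is erased, so $D_\delta(p,p')\le(1-\delta^2)^k$. ★

## 4. Approximation by local distributions

Let $\mathcal L_{c,d}$ be the set of observed distributions of source models in which

- every source is a fair bit with a scope of size at most $c$;
- every observed node lies in the scopes of at most $d$ sources.

We call these distributions *local*. Clearly $\mathcal L_{c,d}\subseteq\mathcal M_c$. At most $dn$ bits are used. Listing the inputs and the function table of each node therefore shows that
$$|\mathcal L_{c,d}|\le\big((dn)^d\,q^{2^d}\big)^n.\tag{4}$$

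**Theorem 2 (Sparse approximation).** *For all $c\ge1$, $q\ge2$ and $0<\varepsilon\le1$ there is an integer $d=d(c,q,\varepsilon)$ with the following property. For every $n$ and every $p\in\mathcal M_c$ on $[q]^n$, there is a $p'\in\mathcal L_{c,d}$ with $W(p,p')\le\varepsilon$.*

For fixed $c$, $q$ and $\varepsilon$, a network of order $c$ is thus described by $O(n\log n)$ bits, as far as its observed distribution is concerned. Moreover, for *every* distribution $p$,
$$W(p,\mathcal L_{c,d})-\varepsilon\le W(p,\mathcal M_c)\le W(p,\mathcal L_{c,d}).\tag{5}$$
Comparison with one explicit finite list of sparse networks therefore determines, within $\varepsilon$, the distance from all explanations of order at most $c$.

The value of $d$ given by the proof is a tower of exponentials of height $O(c)$. We do not know its true growth.

**Example 2.** Total variation cannot replace $W$. Let $Y_1,\dots,Y_{n-1}$ be independent fair bits and let $Y_n=f(Y_1,\dots,Y_{n-1})$. This network has order 2. The total variation distance between two such distributions is the fraction of inputs on which their functions differ. A greedy choice gives $2^{\Omega(2^n)}$ Boolean functions at mutual distance at least $1/4$. By (4), for fixed $c,d$ and large $n$, these distributions cannot all be within total variation distance $1/9$ of $\mathcal L_{c,d}$. ★

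## 5. Information flows and system identification

### 5.1. Flows from common causes of large order

We now drop the assumption on the order. In an arbitrary Bayesian network, the set
$$A_c:=\{v\in V:|\varphi(v)|>c\}$$
of common ancestors of more than $c$ observed nodes is ancestral. The question raised in [3], applied to this set, is how much flow out of $A_c$ is forced by the observed distribution alone.

Fix $0<\varepsilon\le1$ and $d:=d(c,q,\varepsilon/2)$. Let $m(p)$ be the least $m$ for which there are $p_1,\dots,p_m\in\mathcal L_{c,d}$, not necessarily distinct, with
$$W\Big(p,\frac1m\sum_{j=1}^mp_j\Big)\le\varepsilon.$$
This number is finite because point masses are local. It depends only on $p$ and the parameters $c,q,\varepsilon$.

**Theorem 3.** *Let $p$ be any distribution on $[q]^n$.*

*(1) Every Bayesian network with observed distribution $p$ satisfies*
$$\mathbb F(X_{A_c}\to Y)\ge\frac\varepsilon4\log_2m(p)-2\tag{6}$$
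*and*
$$\mathbb F(X_{A_c}\to Y)\ge\frac2{\ln2}\Big(\max\Big\{0,\ W(p,\mathcal L_{c,d})-\frac\varepsilon2\Big\}\Big)^2.\tag{7}$$

*(2) Some Bayesian network with observed distribution within $W$-distance $\varepsilon$ of $p$ satisfies*
$$\mathbb F(X_{A_c}\to Y)\le\log_2m(p).\tag{8}$$

Part (2) is the sense in which this form of the common cause principle is complete. If every network that fits $p$ within $\varepsilon$ needs a flow of at least $F$ out of $A_c$, then (6) certifies a flow of at least $\varepsilon F/4-2$ for $p$. If every such network needs a positive flow, then $m(p)>1$, and (7) certifies a flow of at least $\varepsilon^2/(2\ln2)$.

### 5.2. Estimation from few observations

For fully observed networks of bounded in-degree, logarithmically many samples suffice to achieve a small error per node [17]. The bounds of [8] allow hidden nodes, but depend on the total number of nodes, their state sets and the in-degrees. Theorem 2 makes assumptions of this kind unnecessary when the order is bounded.

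**Theorem 4.** *For all $c\ge1$, $q\ge2$ and $0<\varepsilon\le1$ there are $d$ and $\kappa$ with the following property. For $n\ge2$ and $N\ge\kappa\log_2n$ there is an estimator $\hat p\in\mathcal L_{c,d}$, based on $N$ independent samples, such that every distribution $p$ on $[q]^n$ satisfies*
$$\mathbb E\,W(\hat p,p)\le3\,W(p,\mathcal M_c)+\varepsilon.\tag{9}$$

*Conversely, let $c\ge2$ and let $n$ be a multiple of 4. Any estimator with $\mathbb E\,W(\hat p,p)\le1/32$ for all $p\in\mathcal M_c$ needs $N\ge\frac18\log_2n-1$ samples.*

The estimator uses exhaustive search. It recovers the observed distribution approximately, and we make no claim that its graph is the true one.

Theorem 3 of [3] bounds the sum of the flows $\mathbb F(X_{\mathrm{pa}(v_i)}\to X_{v_i})$ from below by the multi-information
$$I_p:=\sum_{i=1}^nH_p(Y_i)-H_p(Y).$$
This quantity depends on all $q^n$ probabilities. For networks of bounded order it can nevertheless be estimated from very little data.

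**Corollary 1.** *For fixed $c$, $q$ and $\varepsilon>0$, there is an estimator based on $O(\log n)$ independent samples whose expected absolute error for $I_p$ is at most $\varepsilon n$ for every $p\in\mathcal M_c$.*

## Appendix

### A.1. Structural equations and three standard facts

Every Bayesian network has structural equations $X_v=F_v(X_{\mathrm{pa}(v)},U_v)$ with independent finite-valued disturbances. For instance, let $U_v$ be a table containing one independent sample of $k^v$ for each configuration of the parents. Recursive substitution expresses $Y_i$ as a function of those $U_v$ for which $i\in\varphi(v)$. This is a source model with scopes $\varphi(v)$. Conversely, a source model is a Bayesian network with two layers.

**(F1) Coupling.** Suppose that the laws of $(Y_C,Z)$ and $(Y_C',Z')$ have the same second marginal. Then they have a coupling in which $Z=Z'$ always holds and $\Pr\{Y_C\ne Y_C'\}$ equals their total variation distance. To construct it, couple the conditional laws optimally for each value of $Z$.

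**(F2) Density ratios.** For finite-valued $X,Y$, let $\rho(x,y):=p(x,y)/(p(x)p(y))$ on the product of their supports. For $L>1$,
$$\Pr\{\rho(X,Y)>L\}\le\frac{I(X:Y)+1}{\log_2L}.\tag{10}$$
Indeed, $\log_2\rho(X,Y)$ has mean $I(X:Y)$. Its negative part has mean at most $\max_{0<t\le1}t\log_2(1/t)<1$. Markov's inequality for the positive part gives (10).

**(F3) Orthogonal decomposition** [11]. A function $g$ of independent variables $(U_s)$ has a decomposition $g=\sum_Rg_R$, indexed by sets $R$ of sources. The component $g_R$ depends only on $U_R$ and vanishes when averaged over any one $U_s$ with $s\in R$. Components with different indices, of the same or of different functions, are orthogonal for $\langle g,h\rangle:=\mathbb E[gh]$. Averaging $g$ over $U_S$ gives $\sum_{R\cap S=\emptyset}g_R$.

### A.2. Proofs

**Proof of Theorem 1.** Put
$$L:=2^{(K+1)/\beta^2},\qquad\eta:=\frac{\beta^2}{cL}.$$
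For $s\in S_0$ let $Q_s:=\sigma(s)\setminus C$, so that $1\le|Q_s|\le c$.

For $y\in[q]^C$, the indicator $g^y:=1\{Y_C=y\}$ is a function of $U_{\mathrm{pa}(C)}$. Decompose it by (F3), and define
$$\mu(R):=\sum_y\|g^y_R\|_2^2,\qquad R\subseteq\mathrm{pa}(C).$$
Then $\sum_R\mu(R)=\sum_y\Pr\{Y_C=y\}=1$.

*Step 1: Choice of $B$.* For each $R$ that meets $S_0$, choose a probability vector $\pi_R$ on $R\cap S_0$. Define the *load* of $j\in[n]\setminus C$ by
$$\ell(j):=\sum_{R:\,R\cap S_0\neq\emptyset}\mu(R)\sum_{s\in R\cap S_0:\ j\in Q_s}\pi_R(s),$$
and write $\ell(Q):=\sum_{j\in Q}\ell(j)$. The total load is at most $c$.

By compactness, we may choose the vectors $\pi_R$ so as to minimize $\sum_j\ell(j)^2$. This is the potential method for traffic equilibria [6]. The derivative of this sum with respect to $\pi_R(s)$ is $2\mu(R)\ell(Q_s)$. Hence, if $\mu(R)>0$, the vector $\pi_R$ is supported on those $s\in R\cap S_0$ for which $\ell(Q_s)$ is smallest.

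Set
$$B:=\{j\in[n]\setminus C:\ell(j)>\eta\}.$$
Then $|B|\le c/\eta=b$. Let $S$ be as in the theorem, and put
$$\mathcal R:=\{R:\mu(R)>0,\ R\cap S\ne\emptyset\}.$$
Every $t\in S$ has $\ell(Q_t)\le c\eta$. The minimality just noted therefore gives
$$R\in\mathcal R,\quad\pi_R(s)>0\quad\Longrightarrow\quad\ell(Q_s)\le c\eta.\tag{11}$$

*Step 2: The cost of splitting.* Let $Y_C'$ be the values on $C$ after splitting. Given the original sources, the probability of $Y'_C=y$ is the average of $g^y$ over $U_S$. By (F3), the difference between $g^y$ and this average is
$$h^y:=\sum_{R\in\mathcal R}g_R^y.$$
For every $J$ and every configuration $z$ on $J\setminus C$, it follows that
$$\Pr\{Y_C=y,\,Y_{J\setminus C}=z\}-\Pr\{Y'_C=y,\,Y_{J\setminus C}=z\}=\mathbb E\big[h^y\,1\{Y_{J\setminus C}=z\}\big].$$
Summing absolute values and applying (F1), we obtain
$$D_\delta(p,p')\le\frac c2\sum_y\mathbb E_J\big\|\mathbb E[h^y\mid Y_{J\setminus C}]\big\|_1.\tag{12}$$
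Here and below, norms and conditional expectations refer to the sources, with $J$ held fixed.

*Step 3: Random reweighting.* For $s\in S_0$ and $R\in\mathcal R$ define
$$w_s(J):=1-\delta^{-|Q_s|}\,1\{Q_s\cap J=\emptyset\},\qquad w_R(J):=\sum_s\pi_R(s)\,w_s(J).$$
We have $\mathbb E_Jw_s=0$ and $|w_s|\le\delta^{-c}$. Moreover, $w_s$ and $w_t$ are independent if $Q_s\cap Q_t=\emptyset$. Put
$$h_J^y:=\sum_{R\in\mathcal R}w_R(J)\,g_R^y.$$
Orthogonality gives
$$\|h_J^y\|_2\le\delta^{-c}.\tag{13}$$

The difference $h^y-h_J^y$ is a linear combination of functions $g_R^y$ for which some $s\in R\cap S_0$ has $Q_s\cap J=\emptyset$. For such an $s$, the vector $Y_{J\setminus C}$ does not depend on $U_s$, whereas $g_R^y$ averages to zero over $U_s$. Hence
$$\mathbb E[h^y\mid Y_{J\setminus C}]=\mathbb E[h^y_J\mid Y_{J\setminus C}].$$
Conditional expectation contracts the $L^1$-norm, so
$$\big\|\mathbb E[h^y\mid Y_{J\setminus C}]\big\|_1\le\big\|\mathbb E[h_J^y\mid Y]\big\|_1.\tag{14}$$

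*Step 4: The functions $h_J^y$ have no preferred direction.* We show that every function $\psi$ of $U_{\mathrm{pa}(C)}$ satisfies
$$\mathbb E_J\langle h_J^y,\psi\rangle^2\le c\eta\,\delta^{-2c}\,\|\psi\|_2^2.\tag{15}$$
For $R,R'\in\mathcal R$ let
$$\theta(R,R'):=\sum_{s,t}\pi_R(s)\,\pi_{R'}(t)\,1\{Q_s\cap Q_t\ne\emptyset\}.$$
This is symmetric in $R$ and $R'$, and $|\mathbb E_J[w_Rw_{R'}]|\le\delta^{-2c}\theta(R,R')$. The definition of the loads and (11) imply
$$\sum_{R'\in\mathcal R}\mu(R')\,\theta(R,R')\le\sum_s\pi_R(s)\,\ell(Q_s)\le c\eta.$$
Since $|\langle g_R^y,\psi\rangle|\le\sqrt{\mu(R)}\,\|\psi_R\|_2$, we get
$$\begin{aligned}
\mathbb E_J\langle h_J^y,\psi\rangle^2
&\le\delta^{-2c}\sum_{R,R'\in\mathcal R}\theta(R,R')\sqrt{\mu(R)\mu(R')}\,\|\psi_R\|_2\|\psi_{R'}\|_2\\
&\le\delta^{-2c}\sum_{R,R'\in\mathcal R}\theta(R,R')\,\frac{\mu(R')\|\psi_R\|_2^2+\mu(R)\|\psi_{R'}\|_2^2}2\\
&\le c\eta\,\delta^{-2c}\sum_{R}\|\psi_R\|_2^2 .
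\end{aligned}$$
This is (15).

*Step 5: Use of the flow bound.* Let $\rho$ be the density ratio of $U_{\mathrm{pa}(C)}$ and $Y$. For a value $z$ of $Y$,
$$\mathbb E[h_J^y\mid Y=z]=\langle h_J^y,\rho(\cdot,z)\rangle.$$
Write $\rho=\rho_1+\rho_2$, where $\rho_1:=\rho\,1\{\rho\le L\}$. The function $\rho(\cdot,z)$ has mean one, so $\|\rho_1(\cdot,z)\|_2^2\le L$. Since $\rho_1$ does not depend on $J$, (15) gives
$$\mathbb E_J|\langle h_J^y,\rho_1(\cdot,z)\rangle|\le\delta^{-c}\sqrt{c\eta L}=\delta^{-c}\beta.$$

By (1), $I(U_{\mathrm{pa}(C)}:Y)\le K$. The Cauchy–Schwarz inequality, (13) and (10) therefore give
$$\begin{aligned}
\sum_z\Pr\{Y=z\}\,|\langle h_J^y,\rho_2(\cdot,z)\rangle|
&\le\mathbb E\big[|h_J^y|\,1\{\rho(U_{\mathrm{pa}(C)},Y)>L\}\big]\\
&\le\delta^{-c}\sqrt{\frac{K+1}{\log_2L}}=\delta^{-c}\beta.
\end{aligned}$$
Thus $\mathbb E_J\|\mathbb E[h_J^y\mid Y]\|_1\le2\delta^{-c}\beta$. There are at most $q^c$ values of $y$, so (12) and (14) yield
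$$D_\delta(p,p')\le c\,q^c\delta^{-c}\beta=\tau.\qquad\blacksquare$$

**Proof of Theorem 2.** Start with a source model of order at most $c$ for $p$. Put
$$\delta:=\frac\varepsilon4,\qquad\alpha:=\frac{\varepsilon}{6c^2}.$$

*Step 1: A bound on the sum of flows.* Let $\mathcal C$ be a family of subsets of $[n]$ in which every index occurs at most $\Delta$ times. In any source model of order at most $c$,
$$\sum_{C\in\mathcal C}I(U_{\mathrm{pa}(C)}:Y)\le c\Delta\,n\log_2q.\tag{16}$$
This is an inequality of Shearer type [9,23], and we recall its proof. Order the sources. The chain rule and independence give, for every set $P$ of sources,
$$I(U_P:Y)=\sum_{s\in P}I\big(U_s:(Y,U_{\{t\in P:\,t<s\}})\big)\le\sum_{s\in P}I\big(U_s:(Y,U_{<s})\big).$$
Summed over all sources, the terms on the right add up to $I(U:Y)\le n\log_2q$. Each source belongs to $\mathrm{pa}(C)$ for at most $c\Delta$ members of $\mathcal C$. This proves (16).

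*Step 2: One round of splitting.* Call a source an *$r$-source* if its scope has exactly $r$ elements. A family of sets *covers* the $r$-sources if the scope of each of them contains a member of the family. We enlarge the members of a covering family one element at a time, as in the proof of the sunflower lemma [12].

**Claim.** For every $\Lambda\ge1$ there is a $\Lambda'\ge1$, depending only on $\Lambda,c,q,\varepsilon$, with the following property. Let $1\le k<r\le c$, and suppose that the $r$-sources are covered by a family $\mathcal C$ of at most $\Lambda n$ sets of size $k$. By splitting only $r$-sources, at a total cost of at most $3\alpha n$ in $D_\delta$, we can obtain a model whose $r$-sources are covered by at most $\Lambda'n$ sets of size $k+1$.

To prove this, put
$$\Delta:=\frac{c\Lambda}\alpha,\qquad K:=\frac{c^2\Delta\log_2q}\alpha,\qquad\tau:=\frac\alpha\Lambda,$$
and let $b$ be given by Theorem 1. We proceed in three stages.

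(a) At most $k\Lambda n/\Delta\le\alpha n$ indices lie in more than $\Delta$ members of $\mathcal C$. For each such index $i$ in turn, split at $\{i\}$ all current $r$-sources whose scopes contain $i$. By (3), this costs at most $\alpha n$. Discard the members of $\mathcal C$ that contain one of these indices. Every index now occurs at most $\Delta$ times in $\mathcal C$.

(b) Repeat the following while more than $\alpha n/c$ members of $\mathcal C$ remain. By (16), applied to the *current* model, some remaining member $C$ satisfies $I(U_{\mathrm{pa}(C)}:Y)\le K$. Apply Theorem 1 to $C$, taking for $S_0$ the current $r$-sources whose scopes contain $C$. Carry out the splitting, record the set $B=B(C)$, and remove $C$ from $\mathcal C$. This stage costs at most $\tau\Lambda n=\alpha n$.

(c) For each of the at most $\alpha n/c$ remaining members $C$ in turn, split at $C$ all current $r$-sources whose scopes contain $C$. By (3), this costs at most $\alpha n$.

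Splitting an $r$-source produces two sources with smaller scopes. Hence an $r$-source $s$ that is present at the end has never been split. Its scope contains a member $C$ of the original family. This member must have been treated in stage (b), since otherwise $s$ would have been split in stage (a) or (c). As $s$ survived stage (b), its scope meets $B(C)$.

The sets $C\cup\{j\}$, with $C$ treated in stage (b) and $j\in B(C)$, therefore cover the remaining $r$-sources. This proves the claim with $\Lambda':=b\Lambda$.

*Step 3: Linearly many sources.* Define $\Lambda_1:=1$ and $\Lambda_{k+1}:=(\Lambda_k)'$. Treat $r=c,c-1,\dots,2$ in this order. For each $r$, begin with the family of all singletons and apply the claim for $k=1,\dots,r-1$.

Afterwards the $r$-sources are covered by at most $\Lambda_rn$ sets of size $r$, so they have at most $\Lambda_rn$ distinct scopes. Later rounds neither alter nor create $r$-sources. There are also at most $n$ distinct scopes of size one.

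Discard the sources with empty scope, and combine all sources having the same scope into a single source. The resulting model has at most $\Lambda^*n$ sources, where $\Lambda^*:=\Lambda_1+\dots+\Lambda_c$.

We have used at most $c^2/2$ rounds, so the total cost in $D_\delta$ is at most $3\alpha nc^2/2=\varepsilon n/4$. By (2), the new observed distribution is within $W$-distance $\varepsilon/2$ of $p$.

*Step 4: Bounded in-degrees.* Let $a:=\lceil4c\Lambda^*/\varepsilon\rceil$. At most $\varepsilon n/4$ observed nodes lie in the scopes of more than $a$ sources. Replace these nodes by constants and remove them from all scopes. This costs at most $\varepsilon/4$ in $W$.

*Step 5: Fair bits.* We use a sampling version of the convexity argument in [22]. Fix a source $s$, and let $p_u$ be the observed distribution of the current model when $U_s$ is set to $u$. All the $p_u$ have the same marginal outside $\sigma(s)$, and their mean $\bar p$ is the current observed distribution.

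Let $z$ be a configuration outside $\sigma(s)$ of positive probability, and let $y$ be a configuration on $\sigma(s)$. The random variable $p_{U_s}(y\mid z)$ lies in $[0,1]$ and has mean $\bar p(y\mid z)$. Its variance is therefore at most $\bar p(y\mid z)$. For independent samples $u_1,\dots,u_M$ of $U_s$, this gives
$$\mathbb E\,\mathrm{TV}\Big(\bar p,\frac1M\sum_{j=1}^Mp_{u_j}\Big)\le\frac12\sum_z\bar p(z)\sum_y\sqrt{\frac{\bar p(y\mid z)}M}\le\frac12\sqrt{\frac{q^c}M}.$$

Fix samples that achieve this bound, and replace $U_s$ by a uniformly chosen entry of the list $(u_1,\dots,u_M)$. By (F1), the cost in $W$ is at most $\frac c{2n}\sqrt{q^c/M}$.

Do this for every source in turn, with $M=2^t$ and $t\ge1$ so large that $\frac12c\Lambda^*\sqrt{q^c/M}\le\varepsilon/4$. The total cost is at most $\varepsilon/4$. Each source is now generated by $t$ fair bits with the same scope. The final distribution belongs to $\mathcal L_{c,at}$ and is within $W$-distance $\varepsilon$ of $p$. Both $a$ and $t$ depend only on $c,q,\varepsilon$. ∎

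**Proof of Theorem 3.** Consider a network with observed distribution $p$. Write $X:=X_{A_c}$ and $F:=I(X:Y)$.

*Step 1: Conditioning on the large causes.* Since $A_c$ is ancestral, the conditional law $p_x$ of $Y$ given $X=x$ is obtained by fixing the nodes of $A_c$ at $x$ and keeping all other kernels. The edges that start in $A_c$ can then be deleted. The remaining network has order at most $c$. By Theorem 2,
$$W(p_x,\mathcal L_{c,d})\le\varepsilon/2\tag{17}$$
for every $x$ of positive probability.

The mean Kullback–Leibler divergence of $p_x$ from $p$ is $F$. By Pinsker's inequality, some $x$ satisfies $\mathrm{TV}(p_x,p)\le\sqrt{F\ln2/2}$. Together with (17), this proves (7).

*Step 2: Few values of $X$ suffice.* We use the sampling argument from channel resolvability [16]. Put
$$L:=2^{4(F+1)/\varepsilon},\qquad m:=\lceil4L/\varepsilon^2\rceil,$$
and let $x_1,\dots,x_m$ be independent samples of $X$. Write the density ratio of $X$ and $Y$ as $\rho=\rho_1+\rho_2$, where $\rho_1:=\rho\,1\{\rho\le L\}$.

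For a fixed $z$, the variable $\rho(x_1,z)$ has mean one, so $\rho_1(x_1,z)$ has variance at most $L$. In addition,
$$\sum_zp(z)\,\mathbb E\,\rho_2(x_1,z)=\Pr\{\rho(X,Y)>L\}.$$
Centering the two parts separately and using (10), we obtain
$$\begin{aligned}
\mathbb E\,\mathrm{TV}\Big(p,\frac1m\sum_jp_{x_j}\Big)
&=\frac12\sum_zp(z)\,\mathbb E\Big|\frac1m\sum_j\rho(x_j,z)-1\Big|\\
&\le\frac12\sqrt{\frac Lm}+\frac{F+1}{\log_2L}\le\frac\varepsilon2.
\end{aligned}$$
By (17) and the convexity of $W$, it follows that $m(p)\le m$. Finally,
$$\log_2m\le\frac{4(F+1)}\varepsilon+3+2\log_2\frac1\varepsilon\le\frac{4(F+2)}\varepsilon,$$
which is (6).

*Step 3: The converse.* Take local distributions $p_1,\dots,p_{m(p)}$ as in the definition of $m(p)$, and realize them on disjoint sets of bits. Add a node $\Theta$ that is uniform on $[m(p)]$, and let every observed node use its mechanism from the model selected by $\Theta$. The observed distribution is the average of the $p_j$. Only $\Theta$ can belong to $A_c$, so the flow is at most $H(\Theta)=\log_2m(p)$. ∎

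**Proof of Theorem 4.**

*Step 1: The estimator.* We use the minimum distance method of [25]. Let $d:=d(c,q,\varepsilon/6)$ and $\mathcal L:=\mathcal L_{c,d}$.

By Kantorovich duality, for any $p',p''\in\mathcal L$ there is a function $g$ on $[q]^n$ that changes by at most $1/n$ when one coordinate changes and satisfies
$$\mathbb E_{p'}g-\mathbb E_{p''}g=W(p',p'').$$
Choose one such function for each pair, and call the resulting family $\mathcal G$. For a signed measure $\nu$ put $\|\nu\|:=\max_{g\in\mathcal G}|\int g\,d\nu|$. Then $\|p'-p''\|=W(p',p'')$ on $\mathcal L$.

Let $e$ be the empirical distribution of the samples, and let $\hat p\in\mathcal L$ minimize $\|e-\hat p\|$.

*Step 2: Its error.* Let $p^*\in\mathcal L$ be closest to $p$. By (5),
$$\gamma:=W(p,p^*)\le W(p,\mathcal M_c)+\varepsilon/6.$$
Couple each sample optimally with a sample of $p^*$, independently for different samples. If $e^*$ is the empirical distribution of the new samples, then $\mathbb E\|e-e^*\|\le\gamma$.

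For $g\in\mathcal G$, the variable $\xi_g:=\int g\,d(e^*-p^*)$ has mean zero. It is distributed as a function of at most $Ndn$ independent bits, each of which can change it by at most $c/(Nn)$. The bounded differences inequality [18] gives
$$\mathbb E\exp(\lambda\xi_g)\le\exp\Big(\frac{\lambda^2dc^2}{8Nn}\Big)\qquad\text{for all real }\lambda.$$
The usual bound for the maximum of sub-Gaussian variables now yields
$$\mathbb E\|e^*-p^*\|\le\sqrt{\frac{dc^2\ln(2|\mathcal L|^2)}{2Nn}}.$$
By (4), this is at most $\varepsilon/4$ if $N\ge\kappa\log_2n$, for a suitable $\kappa=\kappa(c,q,\varepsilon)$.

The choice of $\hat p$ implies $W(\hat p,p^*)\le2\|e-p^*\|$. Therefore
$$\mathbb E\,W(\hat p,p)\le\gamma+2(\gamma+\varepsilon/4)\le3\,W(p,\mathcal M_c)+\varepsilon.$$

*Step 3: The lower bound.* For a perfect matching $P$ of $[n]$, let $p_P\in\mathcal M_2$ be obtained by placing an independent fair bit on each edge and copying it to both ends.

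Suppose that $P$ and $P'$ share fewer than $n/4$ edges. The number of edges of $P$ with unequal ends is zero under $p_P$ and has mean greater than $n/8$ under $p_{P'}$. Changing one coordinate changes this number by at most one. Hence $W(p_P,p_{P'})>1/8$.

There are $(n-1)!!$ perfect matchings. At most $2^{n/2}(n/2-1)!!$ of them share $n/4$ or more edges with a given one. A greedy choice therefore gives at least $(n/8)^{n/4}$ matchings whose distributions are at mutual distance greater than $1/8$.

Choose one of these matchings uniformly at random. An estimator with expected error at most $1/32$ has error at most $1/16$ with probability at least $1/2$, and in that event it identifies the matching. The samples contain at most $Nn$ bits. Fano's inequality [13] gives
$$Nn\ge\frac n8\log_2\frac n8-1,$$
and hence $N\ge\frac18\log_2n-1$. ∎

**Proof of Corollary 1.** Let $\omega(t):=h_2(t)+t\log_2q$, where $h_2$ is the binary entropy function. The function $\omega$ is concave on $[0,1]$ and tends to zero as $t\to0$.

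Let $(Y,Y')$ be an optimal coupling of $p$ and $p'$. Fano's inequality and concavity give
$$\sum_iH(Y_i\mid Y_i')\le n\,\omega(W(p,p')).$$
The left-hand side bounds both $H(Y)-H(Y')$ and $\sum_i\big(H(Y_i)-H(Y_i')\big)$ from above. By symmetry,
$$|I_p-I_{p'}|\le2n\,\omega(W(p,p')).$$
For the estimator of Theorem 4, Jensen's inequality gives
$$\mathbb E|I_{\hat p}-I_p|\le2n\,\omega\big(\mathbb E\,W(\hat p,p)\big).$$
This is at most $\varepsilon n$ if Theorem 4 is applied with a sufficiently small accuracy parameter, depending only on $q$ and $\varepsilon$. ∎

## References

[1] T. Austin, On the failure of concentration for the $\ell^\infty$-ball, *Israel Journal of Mathematics* 211 (2016) 221–238.

[2] T. Austin, Multi-variate correlation and mixtures of product measures, *Kybernetika* 56 (2020) 459–499.

[3] N. Ay, A refinement of the common cause principle, *Discrete Applied Mathematics* 157 (2009) 2439–2457.

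[4] N. Ay, D. Polani, Information flows in causal networks, *Advances in Complex Systems* 11 (2008) 17–41.

[5] J. Batson, D.A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM Journal on Computing* 41 (2012) 1704–1721.

[6] M. Beckmann, C.B. McGuire, C.B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

[7] I. Benjamini, D. Ellis, E. Friedgut, N. Keller, A. Sen, Juntas in the $\ell^1$-grid and Lipschitz maps between discrete tori, *Random Structures & Algorithms* 49 (2016) 253–279.

[8] J. Brustle, Y. Cai, C. Daskalakis, Multi-item mechanisms without item-independence: Learnability via robustness, arXiv:1911.02146.

[9] F.R.K. Chung, R.L. Graham, P. Frankl, J.B. Shearer, Some intersection theorems for ordered sets and graphs, *Journal of Combinatorial Theory, Series A* 43 (1986) 23–37.

[10] T.M. Cover, J.A. Thomas, *Elements of Information Theory*, Wiley, 1991.

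[11] B. Efron, C. Stein, The jackknife estimate of variance, *Annals of Statistics* 9 (1981) 586–596.

[12] P. Erdős, R. Rado, Intersection theorems for systems of sets, *Journal of the London Mathematical Society* 35 (1960) 85–90.

[13] R.M. Fano, *Transmission of Information*, MIT Press, 1961.

[14] E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, *Combinatorica* 18 (1998) 27–35.

[15] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan, A tail bound for read-$k$ families of functions, *Random Structures & Algorithms* 47 (2015) 99–108.

[16] T.S. Han, S. Verdú, Approximation theory of output statistics, *IEEE Transactions on Information Theory* 39 (1993) 752–772.

[17] K.-U. Höffgen, Learning and robust learning of product distributions, in: *Proceedings of the Sixth Annual Conference on Computational Learning Theory*, 1993, pp. 77–83.

[18] C. McDiarmid, On the method of bounded differences, in: *Surveys in Combinatorics*, Cambridge University Press, 1989, pp. 148–188.

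[19] M. Navascués, E. Wolfe, The inflation technique completely solves the causal compatibility problem, *Journal of Causal Inference* 8 (2020) 70–91.

[20] J. Pearl, *Causality: Models, Reasoning and Inference*, Cambridge University Press, 2000.

[21] H. Reichenbach, *The Direction of Time*, University of California Press, 1956.

[22] D. Rosset, N. Gisin, E. Wolfe, Universal bound on the cardinality of local hidden variables in networks, *Quantum Information and Computation* 18 (2018) 910–926.

[23] B. Steudel, N. Ay, Information-theoretic inference of common ancestors, *Entropy* 17 (2015) 2304–2327.

[24] E. Viola, The complexity of distributions, *SIAM Journal on Computing* 41 (2012) 191–218.

[25] Y.G. Yatracos, Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *Annals of Statistics* 13 (1985) 768–774.
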